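# How Often Must a Platform Ask What Users Want? Engagement Logs and the Survey Cost of Measuring Utility

Claude

*Autonomous unpublished manuscript*

## Abstract

When users have inconsistent preferences, engagement logs can rank a platform's designs in the wrong order. Surveys measure the right quantity, but they are scarce. Kleinberg, Mullainathan and Raghavan, whose dual-self model we adopt, left open how the two should be combined. We determine how many surveys are needed once behavior can be predicted.

We assume that each user anticipates her own impulses and stays away on her busiest days. Her outside option varies from day to day over an interval, according to her own unknown continuous distribution. Surveys are unbiased and have bounded second moment. Suppose a platform has $K$ linear feeds and knows each user's visit rate and mean session length under each one. Then $O(\varepsilon^{-3}\log K)$ surveys, each sent to a fresh random user, estimate the average utility of *all* $K$ feeds to within $\varepsilon$. Surveys alone need order $K/\varepsilon^2$. No similarity among users or among feeds is assumed. The same bound holds for arbitrary interfaces if the platform can rank a user's days by busyness, predict her engagement at each rank, and time its surveys. For $K\ge\varepsilon^{-2}$ the bound is optimal, even for finding one near-optimal feed.

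Without further regularity, surveys scheduled in advance must number $\Omega(K)$. For users who underestimate their impulses by a fixed unknown factor, $O(\varepsilon^{-4}\log K)$ surveys suffice on linear feeds if the platform also knows the share of time that is unwanted. Otherwise $\Omega(K)$ can be necessary.

## 1 Introduction

A platform can watch its users all day, but it can only occasionally ask them anything. This would not matter if watching were enough. Kleinberg, Mullainathan and Raghavan (2022; henceforth KMR) showed why it is not. In their model an impulsive *system 1* keeps a user scrolling after her reflective *system 2* has lost interest. A long session may therefore be a good one or a regretted one, and maximizing engagement can drive utility to zero even when the platform means well.

Asking has its own difficulty. A modern optimizer searches an enormous set of designs, and two designs that produce similar sessions can have very different value. It seems that each must be surveyed separately. KMR close their paper with this tension, and pose as an open question how engagement data should be merged with other evidence about welfare.

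Consider a café that wants to know how much its customers enjoy each of a thousand possible menus. How much they eat is a poor guide, since some dishes are hard to stop eating. But a customer decides whether to come before she sees the food, and she knows her own weaknesses. If one menu gets her to come even on a busy day, while another attracts her only when she is idle, then the first is worth more to her per minute spent. Her attendance puts the menus in order, without saying how far apart they are. The next customer has a different order and a different scale. Can the café value all of its menus by putting one question each to a few customers?

**The present work: The number of surveys needed to measure utility.** We give the platform an idealized ability to predict behavior and count the surveys it still needs. The users are those of KMR: system 2 is sophisticated, meaning that it correctly anticipates system 1. The value of a user's time varies continuously from day to day, and on her busiest days she stays away. Values, impulses, attention spans and distributions of outside options may differ arbitrarily across users.

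For $K\ge\varepsilon^{-2}$ designs and small additive error $\varepsilon$, the number of surveys needed is

$$\Theta\!\left(\frac{\log K}{\varepsilon^{3}}\right).$$

The upper bound (Theorem 4.1) estimates the utility of every design at once. The lower bound (Theorem 4.5) applies even to finding a single near-optimal design. For KMR's linear feeds, the only behavioral inputs are visit rates and mean session lengths. For other interfaces, such as their recommendation trees, the platform must also be able to rank days by busyness, predict engagement at each rank, and time its surveys.

The proof begins with the fact that a user's utility is a functional of her engagement, determined by one increasing function that is personal to her but common to all designs. The obstacle is that this function is unknown and may be arbitrarily steep, while she gives us only one noisy answer. We never learn it. Each survey instead yields very noisy upper and lower bounds on the average utility of every design. We aim the next survey so that its bounds are tight for the designs whose accumulated bounds are currently farthest apart.

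**Implications of our results.** First, under these assumptions the survey budget grows with the number of bits needed to describe a design. For $2^b$ designs it is linear in $b$, whereas surveys alone require a budget exponential in $b$.

Second, with sophisticated users the platform never has to decide which minutes belong to which system. The users' visit decisions already account for this. With naive users the distinction becomes essential (Section 6).

Third, it can matter greatly that surveys respond to earlier answers. There are populations for which every fixed schedule needs $\Omega(K)$ surveys, while an adaptive one needs $O(\log K)$ (Section 5).

## 2 A Model of Logs and Surveys

### 2.1 Users

The platform has $K$ *designs*. A design may be a point on a content manifold, an interface, or an entire personalized recommender.

**Plans.** Fix a user $i$ and a design $k$. A *plan* says whether system 2 visits on a given day, and what it does whenever it has control. Together with system 1's behavior, a plan determines an expected gross value $V$ and an expected session length $T$. We assume only that the achievable pairs $(V,T)$ form a compact set containing $(0,0)$, the result of staying away. If the outside option is worth $W$ per unit of time, the plan's utility is $V-WT$.

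In KMR's *linear feed*, items have mean value $v$. After each item, system 2 remains interested with probability $q$, and system 1 forces another item with probability $p$. The user either stays away or obtains

$$V=\frac{v}{1-q},\qquad T=\frac1{1-q}+\frac p{1-p}.\tag{1}$$

The second term of $T$ is unwanted time. The parameters $(p,q,v)$ may depend arbitrarily on $i$ and $k$. KMR's tree model and stateful model also fit the description by plans when expected lengths are bounded.

We divide $V$ and $T$ by an upper bound $T_{\max}$ on expected length, so that $T\in[0,1]$. We also scale values so that $W\in[0,1]$. All errors are additive in these units.

**Days.** KMR consider heterogeneous outside options when they discuss participation data. We let the outside option vary across days as well as users. Each day has a *rank* $u$, uniform on $[0,1]$, with busier days ranked higher.

- **(A1)** Each day, system 2 observes $W$ and chooses a plan that maximizes $V-WT$. Ties go to the longer plan.
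- **(A2)** On a day of rank $u$, we have $W=Q_i(u)$. The function $Q_i:[0,1]\to[0,1]$ is continuous, strictly increasing, and the same for all designs.
- **(A3)** On a day of rank $1$, staying away is optimal under every design.

Let $t_{ik}(u)$ and $s_{ik}(u)$ be the expected length and utility of the plan chosen at rank $u$. We call $t_{ik}$ the *engagement curve*. The quantities of interest are

$$S_{ik}=\int_0^1 s_{ik}(u)\,du,\qquad U_k=\mathbb E_i[S_{ik}],$$

where $i$ is a random member of the population. A design is *$\varepsilon$-optimal* if $U_k\ge\max_j U_j-\varepsilon$.

### 2.2 What the platform observes

A *survey* deploys design $k$ for user $i$ and obtains a fresh random report $Y$ of a day's utility, with $\mathbb E[Y^2]\le\sigma^2$ for a known $\sigma\ge1$. An *untimed* survey is taken on a random day and has mean $S_{ik}$. A *timed* survey is taken at a chosen rank $u$ and has mean $s_{ik}(u)$.

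We consider two settings.

- **Linear feeds.** The platform knows each user's mean session length $T_{ik}$ and visit rate $D_{ik}$ under each design. Surveys are untimed.
- **General interfaces.** The platform knows the engagement curves $t_{ik}$ and can time its surveys.

We call this behavioral knowledge the *logs*. It stands for the output of an engagement predictor, and Section 4.3 allows the predictor to err. The platform is told neither values nor the functions $Q_i$.

Without logs, finding an $\varepsilon$-optimal design from untimed surveys is a $K$-armed bandit problem. It requires $\Omega(K/\varepsilon^2)$ samples (Mannor and Tsitsiklis, 2004).

## 3 From Engagement to Utility: Basic Results

In this section we fix a user and drop her index. Define

$$h(D)=\int_0^D u\,dQ(u)=DQ(D)-\int_0^DQ(u)\,du.$$

This function is increasing, takes values in $[0,1]$, and does not depend on the design. For $\tau\in(0,1]$, let $D_k(\tau)$ be the measure of $\{u:t_k(u)\ge\tau\}$.

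**Proposition 3.1.** *Under (A1)–(A3), $t_k$ is nonincreasing and left-continuous, and*

$$s_k(u)=\int_u^1t_k\,dQ,\qquad S_k=\int_0^1t_k(u)\,u\,dQ(u)=\int_0^1h(D_k(\tau))\,d\tau.$$

*For a linear feed, $S_k=T_k\,h(D_k)$.*

*Proof.* The function $\varphi(w)=\max_{(V,T)}(V-wT)$ is convex. Its left derivative at $w$ is minus the length of the longest optimal plan. Hence $t_k$ is nonincreasing and left-continuous. By (A3), $\varphi(Q(1))=0$, and integrating the derivative gives the formula for $s_k$. Fubini's theorem gives the first formula for $S_k$.

For the second, write $t_k(u)=\int_0^1\mathbb 1[t_k(u)\ge\tau]\,d\tau$. The set $\{t_k\ge\tau\}$ is an initial interval of length $D_k(\tau)$, and $dQ$ has no atoms. Finally, a linear feed has $t_k(u)=T_k\mathbb 1[u\le D_k]$ for $u>0$. ∎

This is the classical envelope argument (Milgrom and Segal, 2002). It uses nothing about system 1 except that system 2 anticipates it.

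**Example 1: The same logs, opposite conclusions.** Feed A has $(T,D)=(1,\frac14)$ and feed B has $(T,D)=(\frac13,\frac34)$, so they produce the same total engagement. If $Q(u)=u$, then $h(D)=D^2/2$, and B gives three times the utility of A. Suppose instead that $Q$ is piecewise linear through $(0,0)$, $(\frac14,0.9)$ and $(1,1)$. Then A gives $0.1125$ and B gives less than $0.05$. The logs cannot rank the feeds, but all that they lack is $h$.

A survey can measure $h$ at any point that some design reaches.

**Proposition 3.2.** *Assume (A1)–(A3), in either setting. For any design $k$ and any $\tau\in(0,1]$, at most one survey yields a random variable $Z$ with*

$$\mathbb E[Z]=h(D_k(\tau)),\qquad \mathbb E[Z^2]\le4\sigma^2/\tau^2.$$

*Proof.* Let $D=D_k(\tau)$. If $D=0$, take $Z=0$. Otherwise, for a linear feed we have $T_k\ge\tau$ and $D=D_k$, so $Z=Y/T_k$ works.

For a general interface, $t_k\ge\tau$ on $(0,D]$. The function $g(u)=u/t_k(u)$ is nondecreasing and left-continuous there, with $g(0^+)=0$ and $g(D)\le1/\tau$. Let $\nu$ be the measure on $[0,D)$ with $\nu([0,u))=g(u)$. By Fubini's theorem and Proposition 3.1,

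$$h(D)=\int_0^Dg\,t_k\,dQ=\int\big(s_k(x)-s_k(D)\big)\,\nu(dx).\tag{2}$$

With probability $\frac12$, survey at a rank drawn from $\nu/g(D)$ and put $Z=2g(D)Y$. Otherwise survey at rank $D$ and put $Z=-2g(D)Y$. ∎

## 4 Merging Logs and Surveys: Matching Bounds

### 4.1 Estimating the utility of every design

**Theorem 4.1.** *Assume (A1)–(A3), in either setting of Section 2.2, and let $\varepsilon,\delta\in(0,1)$. There is an adaptive procedure that conducts*

$$O\!\left(\sigma^2\varepsilon^{-3}\log(3K/\delta)\right)$$

*surveys, each of an independently drawn user, and outputs estimates $\widehat U_k$ such that, with probability at least $1-\delta$, $|\widehat U_k-U_k|\le\varepsilon$ for every $k$.*

The design with the largest estimate is then $2\varepsilon$-optimal. Since every design is evaluated, the platform can also impose constraints or trade utility against revenue without further surveys.

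We need two lemmas. The first shows that a few points pin down an increasing function on average, however steep it is.

**Lemma 4.2.** *Let $\nu$ be a distribution on a finite set $X\subset[0,1]$, and let $m\ge1$ be an integer. There is a set $A\subseteq X$ of at most $m+1$ "anchors", including $\min X$ and $\max X$, with the following property. Let $x^-\le x\le x^+$ be the nearest anchors on each side of $x$, both equal to $x$ if $x\in A$. Then every nondecreasing $f$ satisfies*

$$\mathbb E_{x\sim\nu}[f(x^+)-f(x^-)]\le\frac{f(1)-f(0)}m.$$

*Proof.* Take the two extremes of $X$ and the points $\min\{x\in X:\nu([0,x])\ge r/m\}$ for $r=1,\dots,m-1$. The open interval between consecutive anchors has mass at most $1/m$, and the increments of $f$ over these intervals telescope. ∎

The second lemma turns bounds that are tight on average into bounds that are tight for every design.

**Lemma 4.3.** *Suppose that for every distribution $P$ on designs with full support, at most one survey produces random vectors $X^-,X^+\in\mathbb R^K$ such that*

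1. $\mathbb E[X_k^-]-\kappa\le U_k\le\mathbb E[X_k^+]+\kappa$ *for all $k$;*
2. $\sum_kP_k\,\mathbb E[X_k^+-X_k^-]\le\kappa$;
3. $\mathbb E[(X_k^\pm)^2]\le B$ *for all $k$.*

*Let $\lambda=\ln(3K/\delta)$. Then $n$ surveys give estimates that, with probability at least $1-\delta$, are all within $\frac32\kappa+4\sqrt{B\lambda/n}$ of the truth.*

*Proof.* Let $\psi(x)$ be $x$ clipped to $[-1,1]$. This function is odd, and

$$e^{\psi(x)}\le1+x+x^2\quad\text{for all real }x.\tag{3}$$

Put $\eta=\sqrt{\lambda/(nB)}$ and $r=\eta B+\lambda/(\eta n)=2\sqrt{B\lambda/n}$. In round $j$, choose

$$P_k\ \propto\ \exp\Big(\tfrac12\sum_{l<j}(a_{lk}-b_{lk})\Big),$$

draw $X^\pm$, and record $a_{jk}=\psi(\eta X_k^+)$ and $b_{jk}=\psi(\eta X_k^-)$. At the end, set

$$U_k^+=\frac1{\eta n}\sum_ja_{jk},\qquad U_k^-=\frac1{\eta n}\sum_jb_{jk},\qquad \widehat U_k=\frac{U_k^++U_k^-}2.$$

By (3) and conditions 1 and 3, conditional on the past,

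$$\mathbb E[e^{-a_{jk}}]\le e^{-\eta(U_k-\kappa)+\eta^2B},\qquad \mathbb E[e^{b_{jk}}]\le e^{\eta(U_k+\kappa)+\eta^2B}.$$

Multiply over rounds and apply Markov's inequality. Each of the $2K$ inequalities

$$U_k^--\kappa-r\ \le\ U_k\ \le\ U_k^++\kappa+r\tag{4}$$

fails with probability at most $e^{-\lambda}=\delta/(3K)$.

Next let $\Psi_j=\sum_k\exp\big(\frac12\sum_{l\le j}(a_{lk}-b_{lk})\big)$, so that $\Psi_0=K$. Since $e^{(a-b)/2}\le\frac12(e^a+e^{-b})$, inequality (3) and conditions 2 and 3 give

$$\mathbb E[\Psi_j\mid\text{past}]\le\Psi_{j-1}\big(1+\tfrac12\eta\kappa+\eta^2B\big).$$

So with probability at least $1-\delta/3$, we have $\ln\Psi_n\le\lambda+n(\frac12\eta\kappa+\eta^2B)$. Each summand is at most $\Psi_n$, so on this event $U_k^+-U_k^-\le\kappa+2r$ for every $k$. Combining this with (4) gives $|\widehat U_k-U_k|\le\frac32\kappa+2r$. ∎

*Proof of Theorem 4.1.* Let $N=2^J$ lie in $[6/\varepsilon,12/\varepsilon)$. Given $P$, we construct vectors satisfying Lemma 4.3. Draw a random user and drop her index.

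**Layers.** Write $D_{k\ell}=D_k(\ell/N)$. For every $t\in[0,1]$,

$$0\le t-\frac1N\sum_{\ell=2}^N\mathbb 1[t\ge\ell/N]\le\frac2N.$$

The measure $u\,dQ(u)$ has total mass at most $1$, so Proposition 3.1 gives

$$0\le S_k-\frac1N\sum_{\ell=2}^Nh(D_{k\ell})\le\frac2N.\tag{5}$$

For $j=0,\dots,J-1$, put $w_j=2^{-j-1}$, and let *band* $j$ be $\mathcal B_j=\{\ell:w_j<\ell/N\le2w_j\}$. The bands partition $\{2,\dots,N\}$, and $|\mathcal B_j|=Nw_j$.

**Anchors.** In band $j$, apply Lemma 4.2 with $m_j=\lceil N2^{-j/2}\rceil$ to the distribution of $D_{k\ell}$, where $k\sim P$ and $\ell$ is uniform on $\mathcal B_j$. This gives a set $A_j$ of at most $3N2^{-j/2}$ anchors, together with neighbors $D_{k\ell}^\pm\in A_j$. Each anchor equals $D_k(\tau)$ for some design $k$ and some $\tau>w_j$. By Proposition 3.2, we can estimate $h$ there without bias and with second moment at most $4\sigma^2/w_j^2$.

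**The survey.** Choose band $j$ with probability $\pi_j\propto2^{-j/4}$, so that $1/\pi_j\le7\cdot2^{j/4}$. Choose $a\in A_j$ uniformly, and obtain the estimate $Z$ of $h(a)$. For every design $k$, set

$$X_k^\pm=\frac{|A_j|}{\pi_j}\,c_k^\pm(j,a)\,Z,\qquad c_k^\pm(j,a)=\frac1N\big|\{\ell\in\mathcal B_j:D_{k\ell}^\pm=a\}\big|.$$

Conditional on the user,

$$\mathbb E[X_k^\pm]=\frac1N\sum_{\ell=2}^Nh(D_{k\ell}^\pm).$$

Since $h$ is increasing, (5) shows that these two means bound $S_k$ from below and above, up to $2/N$. By Lemma 4.2,

$$\sum_kP_k\,\mathbb E[X_k^+-X_k^-]\le\sum_j\frac{w_j}{m_j}\le\frac1{2N}\sum_j2^{-j/2}\le\frac2N.$$

Finally, $\sum_ac_k^\pm(j,a)=w_j$ implies $\sum_ac_k^\pm(j,a)^2\le w_j^2$. Therefore

$$\mathbb E[(X_k^\pm)^2]\le4\sigma^2\sum_j\frac{|A_j|}{\pi_j}\le84\,\sigma^2N\sum_j2^{-j/4}\le600\,\sigma^2N.$$

Averaging over the user gives the three conditions of Lemma 4.3 with $\kappa=2/N$ and $B=600\sigma^2N$. With $n=\lceil64B\lambda/\varepsilon^2\rceil$, the error is at most $3/N+\varepsilon/2\le\varepsilon$. ∎

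The estimate $\widehat U_k$ depends on design $k$ only through the engagement it induces in the surveyed users. It is thus a behavioral metric, whose form the surveys have determined.

### 4.2 When surveys can be scheduled in advance

Suppose every outside-option distribution has density at least $1/\Lambda$ on its support, where $\Lambda\ge1$. Then $h$ is $\Lambda$-Lipschitz. In band $j$, divide $[0,1]$ into $m_j$ equal cells, and take as anchors the smallest and largest $D_{k\ell}$ in each cell.

This at most doubles our bound on the number of anchors, and condition 2 now holds for all $P$ with $\kappa=2\Lambda/N$. Taking $N$ of order $\Lambda/\varepsilon$, a schedule of $O(\Lambda\sigma^2\varepsilon^{-3}\log(3K/\delta))$ surveys can be fixed in advance. Section 5 shows that this fails without the density bound.

### 4.3 Imperfect logs

**Proposition 4.4.** *Run the procedure of Theorem 4.1 on predicted curves $\hat t_{ik}$ that are nonincreasing, left-continuous and $[0,1]$-valued. For linear feeds, these are the step functions given by the predicted lengths and visit rates. If $\int|\hat t_{ik}-t_{ik}|\,dQ_i\le\gamma$ for all $i,k$, then the error bound increases by $O(\gamma\log(2/\varepsilon))$.*

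*Proof.* Define $\hat s_k$ and $\hat S_k$ from $\hat t_k$ by the formulas of Proposition 3.1. Then $|\hat S_k-S_k|\le\gamma$, and every increment of $\hat s_k$ is within $\gamma$ of the same increment of $s_k$. Identity (2) holds for the predicted curves, so the estimate in Proposition 3.2 has bias at most $\gamma/\tau$ in either setting.

Each band therefore shifts $\mathbb E[X_k^\pm]$ by at most $w_j\cdot\gamma/w_j=\gamma$. The second moment bound is unchanged, and Lemma 4.3 applies with $\kappa=2/N+2J\gamma$. ∎

Under the density bound of Section 4.2, $\gamma$ is at most $\Lambda$ times the ordinary $L^1$ prediction error.

### 4.4 No procedure does better

**Theorem 4.5.** *There are constants $c,\varepsilon_0>0$ such that the following holds for $\varepsilon\le\varepsilon_0$ and $K\ge\varepsilon^{-2}$. Suppose a procedure conducts at most $n$ surveys and finds an $\varepsilon$-optimal design with probability at least $2/3$ on every linear-feed instance satisfying (A1)–(A3) with $\sigma=1$. Then*

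$$n\ge c\,\varepsilon^{-3}\log K.$$

*This holds even if surveys can be timed and repeated, the full distribution of behavior is known, and all outside options have densities in $[\frac23,2]$.*

The proof is in Appendix A. There are $\Theta(1/\varepsilon)$ ranges of visit rates where a good design could lie. Ruling out one range requires evidence about $\Omega(\log K)$ groups of users, at a cost of $\Omega(\varepsilon^{-2})$ surveys each.

## 5 What a Platform Cannot Do Without

Theorem 4.1 uses adaptivity, timing for general interfaces, and the fact that users sometimes stay away. We show that none of these can simply be dropped.

In all our lower bounds, reports take values $\pm1$, so their law is determined by their mean. An untimed survey can then be simulated by a timed one at a uniformly random rank. Success means finding an $\varepsilon$-optimal design with probability at least $2/3$.

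**Proposition 5.1.** *For $\varepsilon=1/10$ and even $K$, there is a family of linear-feed instances satisfying (A1)–(A3) on which every schedule of surveys that does not depend on the answers needs at least $K/12$ surveys.*

*Proof.* Take two equal groups, $p=q=0$, and $\Delta=1/(4K)$. Give design $k$ the visit rates

$$D_{1k}=\tfrac12+k\Delta,\qquad D_{2k}=\tfrac12+(K+1-k)\Delta.$$

In world $j$, let $Q_g(u)$ be $u/2$ plus a ramp that rises linearly from $0$ to $\frac12$ on $[D_{gj}-\Delta,D_{gj}]$. Set $v_{gk}=Q_g(D_{gk})$. The logs are the same in all worlds.

By Proposition 3.1, $U_k$ equals $(D_{1k}^2+D_{2k}^2)/8$ plus one term for each group with $D_{gk}\ge D_{gj}$. That term is at least $1/8$ and does not depend on $k$. The first part varies by at most $1/256$. Design $j$ collects both terms and every other design collects one, so only $j$ is $\varepsilon$-optimal.

Pair world $2m-1$ with world $2m$. Their functions $Q_g$ agree outside an open interval of length $2\Delta$, and these intervals are disjoint for different $m$. A timed survey has mean $(Q_g(D_{gk})-Q_g(u))^+$, so it distinguishes the two worlds in at most two pairs. Thus $n$ scheduled surveys distinguish at most $2n$ of the $K/2$ pairs. For uniform $j$, the success probability is at most $\frac12+2n/K$. ∎

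The remaining lower bounds in the main text use a common observation. Suppose the logs are the same in $K$ worlds, only design $j$ is $\varepsilon$-optimal in world $j$, and surveys of design $k$ have the same law in all worlds $j\ne k$. For uniform $j$, the chance that $n$ surveys reach design $j$, or that it is guessed afterward, is at most $(n+1)/K$. Hence $\Omega(K)$ surveys are needed.

**Proposition 5.2.** *For $\varepsilon=1/20$, adaptive procedures need $\Omega(K)$ surveys in each of the following cases:*

*(a) general interfaces satisfying (A1)–(A3), with known engagement curves but untimed surveys;*

*(b) linear feeds satisfying (A1) and (A2) but not (A3).*

*Proof.* (a) Take one user and $\Delta=1/(100K)$. Put $D_k=\frac12+k\Delta$ and $D_k'=\frac12+(2K+1-k)\Delta$. In world $j$, let $Q(u)$ be $u/2$ plus linear ramps on $[D_j-\Delta,D_j]$ and $[D_j'-\Delta,D_j']$. Scale each ramp to add exactly $1/8$ to $h$. Each then has height at most $1/4$, so $Q\le1$.

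Design $k$ offers a short visit and a long visit:

$$(V,T)=\big(\tfrac12Q(D_k'),\tfrac12\big)\quad\text{and}\quad(V,T)=\big(\tfrac12Q(D_k')+\tfrac12Q(D_k),1\big).$$

In every world, its curve is $\frac12\mathbb 1[u\le D_k]+\frac12\mathbb 1[u\le D_k']$. Therefore

$$S_k=\tfrac12\big(h(D_k)+h(D_k')\big)=\tfrac18\big(D_k^2+D_k'^2\big)+\tfrac18+\tfrac1{16}\mathbb 1[k=j].$$

The first term varies by less than $1/100$, so the observation applies.

(b) Take $Q(u)=u/2$ and $p=q=0$. Let $v=1$ for design $j$ and $v=\frac12$ for all others. The user consumes one item every day under every design, and the observation applies. ∎

## 6 Extending the Model to Naive Users

Assumption (A1) asks users to know their own weaknesses. We now relax it for linear feeds, in the spirit of the partially naive agents of O'Donoghue and Rabin (2001).

Let $\rho_{ik}$ be the unwanted share of a session, that is, the second term of $T$ in (1) divided by $T$. User $i$ anticipates only a fraction $\beta_i\in[0,1]$ of her unwanted time, and the platform does not know $\beta_i$. She visits when

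$$V\ge WT\big(1-(1-\beta_i)\rho_{ik}\big).$$

Her true utility from a visit is still $V-WT$, which may now be negative, and surveys report it without bias. We keep (A2) and replace (A3) by $D_{ik}<1$.

**Theorem 6.1.** *In this model, if the platform knows $T_{ik}$, $D_{ik}$ and $\rho_{ik}$, the guarantee of Theorem 4.1 holds with $O(\sigma^2\varepsilon^{-4}\log(3K/\delta))$ untimed surveys. If it knows only the distribution of visits and session lengths under each design, $\Omega(K)$ surveys can be necessary for $\varepsilon=1/10$.*

*Proof.* Fix a user. If $D_k>0$, her visit threshold is $Q(D_k)$, so $V_k=T_k(1-(1-\beta)\rho_k)Q(D_k)$. For every $D_k$, it follows that $S_k=T_k\big(f_{\rho_k}(D_k)-D_k\big)$, where

$$f_\rho(D)=\big(1-(1-\beta)\rho\big)DQ(D)+\int_0^D\big(1-Q(u)\big)\,du.$$

The function $f_\rho(D)$ takes values in $[0,2]$ and is nondecreasing in $D$. It is nonincreasing and $1$-Lipschitz in $\rho$. Also $|S_k|\le T_k$.

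Let $N=2^J$ be of order $1/\varepsilon$, and draw a random user. For designs with $T_k\le1/N$, put $X_k^\pm=0$. Group the other designs into classes according to the interval $(2^{-j-1},2^{-j}]$ containing $T_k$ and the interval $[r/N,(r+1)/N)$ containing $\rho_k$.

In each class, apply Lemma 4.2 with $m=N2^{-j}$ to the visit rates, under $P$ conditioned on the class. Represent each anchor by a design in the class. Let $k^\pm$ be the anchors neighboring $k$, and let $A\le4N^2$ be the total number of anchors. Survey a uniformly random anchor $a$, and set

$$X_k^\pm=A\,T_k\Big(\frac Y{T_a}+D_a\Big)\mathbb 1[a=k^\pm]-T_kD_k.$$

Then $\mathbb E[X_k^\pm]=T_k\big(f_{\rho_{k^\pm}}(D_{k^\pm})-D_k\big)$. Within a class, every $f_\rho$ lies between $f_{r/N}-1/N$ and $f_{r/N}$. So condition 1 of Lemma 4.3 holds with slack $1/N$. By Lemma 4.2, the average gap within a class is at most $2^{-j}\cdot2/m+1/N=3/N$. Since $T_k\le2T_a$ within a class, the second moments are $O(\sigma^2N^2)$. Averaging over users and applying Lemma 4.3 with $\kappa=3/N$ proves the upper bound.

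For the lower bound, take $\beta=0$, $Q(u)=u$ and $T_{\max}=2$. Give design $j$ the parameters $(p,q,v)=(0,\frac12,\frac12)$ and every other design $(\frac12,0,\frac12)$. Under each design the user visits exactly when $u\le\frac12$, and her session length is geometric with mean $2$. Design $j$ has utility $1/8$ and the others have utility $0$. The observation of Section 5 applies. ∎

KMR propose inserting breaks as a way to detect unwanted time. Theorem 6.1 shows that, with naive users, measuring it can reduce the survey budget exponentially.

## 7 Related Work

The user model and the question are due to KMR. Kleinberg, Ludwig, Mullainathan and Raghavan (2024) name the broader task of recovering mental states from behavior the *inversion problem*. Existing approaches to it add structure:

- Milli, Belli and Hardt (2021) use a latent variable model anchored by an explicit user signal.
- Agarwal et al. (2024) infer utility from return times in a parametric point process.
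- Anwar, Dhillon and Schoenebeck (2025) combine choices with ratings in a low-rank model.

We impose no parametric relation across users or designs, and we know of no earlier tight bound on the number of surveys in this setting.

Proposition 3.1 is a form of the identity between consumer surplus and the area under a demand curve. Goolsbee and Klenow (2006) use that identity to value the internet, with wages standing in for the price of time. Cesa-Bianchi, Colomboni and Kasy (2025) study welfare maximization by a policymaker who sets prices. Here prices are neither set nor observed. The exponent $3$ is familiar from their work and from posted pricing (Kleinberg and Leighton, 2003).

Mathematically, the closest work combines rankings with a few cardinal queries. Amanatidis et al. (2021) obtain a constant multiplicative approximation to welfare with $O(\log^2K)$ exact queries per voter. Caragiannis and Fehrs (2023) show that deterministic rules need $\Omega(\log K)$ queries per voter for this. A recent preprint (arXiv:2612.18390) studies multiplicative guarantees with probabilistic cardinal information. Our guarantee is of a different kind: it is additive, covers every alternative, and uses one noisy answer from each of a few sampled users. Ge et al. (2026) also ask one question per voter, assuming linear utilities. Xu et al. (2018) use a single common ordering to save labels in regression.

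Several of our tools are borrowed. Lemma 4.3 combines exponential weights and importance weighting (Auer et al., 2002) with clipping in the manner of Catoni (2012). Our lower bound uses local perturbations of demand, as in Kleinberg and Leighton. It hides one special batch among many, as in lower bounds for bandits with expert advice (Ito, 2024).

## 8 Conclusion

Engagement can be a poor objective and still supply most of the information needed to measure utility. For sophisticated users whose busyness varies and sometimes keeps them away, accurate behavioral predictions reduce the number of surveys from linear to logarithmic in the number of designs. The resulting rate is optimal when designs are numerous.

Our results count surveys only. The procedure assumes a good counterfactual predictor of engagement, and its running time is polynomial in $K$ rather than in $\log K$. It treats reports as unbiased and comparable across people. The model also treats days separately, so it excludes habit formation and designs that link one day to the next. Each of these restrictions suggests a direction for further work, as does the gap between $\varepsilon^{-3}$ and $\varepsilon^{-4}$ for naive users.

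## A Deferred Proof of Theorem 4.5

Set

$$M=\Big\lfloor\frac1{300\varepsilon}\Big\rfloor,\quad w=\frac1{4M},\quad G=\lceil128\ln(20K)\rceil,\quad d=\big\lfloor\tfrac12\log_2K\big\rfloor.$$

Take $\varepsilon_0$ small enough that $M\ge10$. Note that $M2^d\le K$ and $G=O(d)$.

**A code.** For a sufficiently small absolute constant $\alpha>0$, there are fewer than $2^d$ subsets of $[G]$ of size at most $r=\lfloor\alpha G\rfloor$. Choose $x_1,\dots,x_G\in\mathbb F_2^d$ uniformly at random. Each nonempty subset sums to zero with probability $2^{-d}$. By a union bound, some choice makes every $r$ of these vectors linearly independent.

Fix this choice and put $c_g(z)=(-1)^{\langle x_g,z\rangle}$. For uniform $z\in\mathbb F_2^d$, any $r$ of the signs $c_g(z)$ are independent and uniform.

**Users.** Divide $[\frac12,\frac34]$ into intervals $I_1,\dots,I_M$ of length $w$. Let $\phi_b$ be continuous and vanish outside $I_b$. Give it slopes $\frac12$, $-\frac12$ and $\frac12$ on the first quarter, middle half and last quarter of $I_b$. It has integral zero. It takes the values $\pm w/8$ at its peak $D_b^{+}$ and trough $D_b^{-}$, and its integral up to either point is $w^2/64$.

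There are $G$ equal groups of users. Given hidden signs $\xi_{bg}\in\{\pm1\}$, group $g$ has

$$Q_g(u)=u+\sum_b\xi_{bg}\phi_b(u).$$

The slopes of $Q_g$ lie in $[\frac12,\frac32]$, so the densities lie in $[\frac23,2]$.

**Designs.** *Batch* $b$ has one design $(b,z)$ for each $z\in\mathbb F_2^d$. Under this design, group $g$ has visit rate $D=D_b^{+}$ or $D=D_b^{-}$ according to the sign of $c_g(z)$. Its normalized session length is $T=1/(4D^2)\in[\frac49,1]$.

To realize this as a linear feed, take $T_{\max}=3$, $q=0$, $1/(1-p)=3T$ and $v=3TQ_g(D)$. Assumptions (A1)–(A3) hold, and the distribution of behavior at every rank is independent of $\xi$. Add designs with $v=0$ to bring the total to $K$.

We have $h_g(D_b^\pm)=\frac12(D_b^\pm)^2+\xi_{bg}\big(\pm D_b^\pm w/8-w^2/64\big)$. Hence Proposition 3.1 gives

$$U_{(b,z)}=\frac18+\frac1G\sum_ga_{bzg}\,c_g(z)\,\xi_{bg},$$

where the coefficients $a_{bzg}\in[w/32,w/8]$ do not depend on $\xi$.

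Under the *null* distribution $\mathbb P_0$, all signs are independent and uniform. Under $\mathbb P_b$, the signs of batch $b$ are instead $\xi_{bg}=c_g(z^*)$ for a uniform $z^*$.

Under $\mathbb P_b$, design $(b,z^*)$ has utility at least $\frac18+w/32$. By Hoeffding's inequality, a given design outside batch $b$ exceeds $\frac18+w/64$ with probability at most $e^{-G/128}\le1/(20K)$. Since $w/64>\varepsilon$, a successful procedure satisfies

$$\mathbb P_b(\text{output is in batch }b)\ge\tfrac23-\tfrac1{20}>0.6.\tag{6}$$

**Reducing surveys to sign queries.** Put $\theta=w/2$. A *query* to cell $(b,g)$ returns an independent $\pm1$ variable with mean $\theta\xi_{bg}$.

A timed survey has mean zero if $u\ge D$. Otherwise its mean is

$$T\big(Q_g(D)-Q_g(u)\big)=\mu+e_1\xi_{bg}+e_2\xi_{b'g},$$

where $b'$ and the coefficients are known, $0\le\mu\le\frac12$, and $|e_1|,|e_2|\le w/8$. To simulate it, choose $l\in\{1,2\}$ uniformly and query the corresponding cell, obtaining $X$. Report a $\pm1$ variable with mean $\mu+2e_lX/\theta$, which lies in $[-1,1]$. So it suffices to bound procedures that make $n$ queries.

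**Few signs are examined.** Let $R=\lfloor(\alpha/(20\theta))^2\rfloor$, which is $\Theta(M^2)$ when $\varepsilon_0$ is small. Let $\mathcal L_\pm$ be the laws of $R$ answers from a cell with sign $\pm1$. The Kullback–Leibler divergence per answer is at most $3\theta^2$. By Pinsker's inequality, the total variation distance $\zeta$ between the two laws is at most $2\theta\sqrt R\le\alpha/10$.

Write $\mathcal L_\pm=(1-\zeta)\mathcal L+\zeta\mathcal L_\pm'$. Independently for each cell, with probability $1-\zeta$ we can then generate the first $R$ answers from $\mathcal L$ without examining the sign. We say that a cell is *opened* if the other case occurs, or if the cell is queried more than $R$ times. A sign is examined only when its cell is opened.

Any $r$ signs of batch $b$ are independent and uniform under both $\mathbb P_0$ and $\mathbb P_b$. Consequently, every run that opens at most $r$ cells of that batch has the same probability under both. Let $n_b$ be the number of queries to batch $b$. Under $\mathbb P_0$, the expected number of its opened cells is at most $\zeta G+\mathbb E_0[n_b]/R$. Since $r+1>\alpha G$, Markov's inequality gives

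$$\mathbb P_b(\text{output is in batch }b)\le\mathbb P_0(\text{output is in batch }b)+\frac{\zeta G+\mathbb E_0[n_b]/R}{\alpha G}.$$

Average over $b$ and use (6):

$$0.6\le\frac1M+\frac1{10}+\frac n{\alpha GMR}.$$

Therefore $n\ge0.4\,\alpha GMR=\Omega(\varepsilon^{-3}\log K)$. ∎
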